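\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{mainthm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Sensitivity of Spectral Gaps to Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Su and Jordan model stochastic gradient descent with learning rate $s$ by a diffusion that approaches stationarity at an optimal linear rate $\lambda_s$, and they describe this rate as $s\to0$. We ask how much $\lambda_s$ can change between two given learning rates. For convex objectives on $\R^d$ and fixed $s\ne s'$, we show that the supremum of $\lambda_s/\lambda_{s'}$ is
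\[
(1+o(1))\,\frac{d^2}{\pi^2}\,\frac{(\sqrt{s}-\sqrt{s'})^4}{ss'}\qquad\text{as } d\to\infty,
\]
and we determine it up to universal factors for all $d$, $s$ and $s'$. It follows that raising the learning rate can lower the rate per iteration, $s\lambda_s$, of a strongly convex problem in every dimension $d\ge2$, by a worst-case factor asymptotic to $d^2/\pi^2$. In dimension one this never happens: for every objective, convex or not, all positive eigenvalues of the Witten-Laplacian increase strictly with $s$. For nonconvex objectives in dimension two or more, by contrast, $s\mapsto\lambda_s$ can approximate any positive continuous function on a compact range of learning rates, even when the objective has a single critical point.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common rule in stochastic optimization is that the learning rate trades speed against accuracy. With a large learning rate, stochastic gradient descent (SGD) is expected to reach a high plateau quickly, and with a small one, to reach a low plateau slowly. Learning rate decay is an attempt to have both advantages.

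Shi, Su and Jordan~\cite{SSJ} study this tradeoff through the \emph{learning-rate-dependent stochastic differential equation} (lr-dependent SDE)
\begin{equation}\label{eq:sde}
\dd X_s=-\nabla f(X_s)\,\dd t+\sqrt{s}\,\dd W .
\end{equation}
Here $f$ is the objective, $s$ is the learning rate, and $k$ iterations correspond to time $t=ks$. Under growth conditions on $f$, the density $\rho_s(t,\cdot)$ of $X_s(t)$ converges to the Gibbs density $\mu_s\propto\e^{-2f/s}$, with
\[
\|\rho_s(t,\cdot)-\mu_s\|_{L^2(\mu_s^{-1})}\le \e^{-\lambda_st}\,\|\rho_s(0,\cdot)-\mu_s\|_{L^2(\mu_s^{-1})}.
\]
In this paper the \emph{exponential decay constant} $\lambda_s$ always means the best constant in this inequality. If $0=\delta_{s,0}<\delta_{s,1}\le\delta_{s,2}\le\cdots$ are the eigenvalues of the Witten-Laplacian $-s^2\Delta+\|\nabla f\|^2-s\Delta f$, then $\lambda_s=\delta_{s,1}/(2s)$. The rate per iteration is therefore $s\lambda_s=\delta_{s,1}/2$.

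The accuracy half of the rule is a theorem: the stationary risk increases with $s$~\cite[Proposition 3.2]{SSJ}. For the speed half, that paper makes two statements. The first is that $\lambda_s$ does not depend on $s$ when $f$ is strongly convex. The second is that $s\lambda_s$ increases with $s$ for convex and nonconvex objectives alike~\cite[Sections 1.1 and 3.3]{SSJ}. These statements rest on the Bakry--\'Emery lower bound, which is indeed free of $s$, and on the asymptotic formula $\lambda_s\asymp\e^{-2H_f/s}$ for objectives with several wells. Neither result compares the optimal rates at two given learning rates, and this is the comparison that a step of a decay schedule calls for. We are led to the following question.
\begin{center}
\emph{What does the decay constant at one learning rate imply about the decay constant at another?}
\end{center}

\subsection{Overview of contributions}

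We measure the distance between two learning rates by
\begin{equation}\label{eq:kappa}
\kappa=\kappa(s,s'):=\sqrt{s/s'}+\sqrt{s'/s}-2=\frac{(\sqrt s-\sqrt{s'})^2}{\sqrt{ss'}} .
\end{equation}

\begin{enumerate}
\item \textbf{A sharp law for convex objectives.} The supremum of $\lambda_s/\lambda_{s'}$ over strongly convex objectives on $\R^d$ is
\[
\frac{(1+d\kappa)^2}{\pi^2},
\]
up to a factor that lies between two universal positive constants and tends to one when $d$ and $d\kappa$ tend to infinity. For example, a tenfold change of the learning rate can divide $\lambda_s$ by about $0.22\,d^2$ in high dimension, and by no more. The formula is symmetric, so raising and lowering the learning rate have the same worst case to leading order. The proof rests on a transport inequality between two Gibbs measures and on a Payne--Weinberger inequality in which concentration takes the place of the diameter.

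\item \textbf{Monotonicity holds exactly in dimension one.} For every objective on the line, $s\lambda_s$ is strictly increasing, as is each $\delta_{s,\ell}$ with $\ell\ge1$. In every dimension $d\ge2$ monotonicity fails for some strongly convex objective. The largest factor by which a higher learning rate can reduce $s\lambda_s$ for such objectives is $d^2/\pi^2+O(d^{5/3})$.

\item \textbf{No comparison without convexity.} For $d\ge2$, any positive continuous function on a compact range of learning rates is a uniform limit of functions $s\mapsto\lambda_s$. The objectives can be chosen to have one critical point and to satisfy the Polyak--\L ojasiewicz inequality.
\end{enumerate}

\subsection{Related work}

Most results on the dependence of $\lambda_s$ on $s$ concern the limit $s\to0$. They include Eyring--Kramers asymptotics for several wells~\cite{HKN,SSJ} and the limit found by Chewi and Stromme~\cite{CS} under the Polyak--\L ojasiewicz inequality. At positive temperature, Sieber~\cite{Sie} computed the derivative of the Poincar\'e constant and found its sign for even potentials on an interval that are monotone on each half. In our notation, his sign result concerns $\lambda_s/s$. Monotonicity of the spectral gap is also known for log-concave measures under Gaussian convolution~\cite{KP} and for the mean-field Ising model as the temperature varies~\cite{Kar}. On the algorithmic side, \cite{CKSV} shows that geometric tempering between two densities can degrade functional inequalities, and \cite{OHK} gives objectives for which learning rate decay yields an exponential speedup.

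The closest earlier work on the convex case is E.~Milman's stability theory for log-concave measures~\cite{Mil10,Mil12}; see also~\cite{BM}. It bounds the ratio of the spectral gap of $\nu$ to that of $\nu'$ by $C(1+H(\nu'|\nu))^2$, where $H$ is relative entropy. With $\theta=s/s'$, the varentropy inequality (see~\cite{FMW}) gives $H(\mu_{s'}|\mu_s)\le d(\theta^{-1}-1+\log\theta)$, and hence
\[
\lambda_s/\lambda_{s'}\le C\theta\bigl(1+d(\theta^{-1}-1+\log\theta)\bigr)^2 .
\]
Thus an upper bound of order $d^2$ can be assembled from known results. It has an unspecified constant, and it is too large by a factor $\log^2\theta$ for large $\theta$. We find the exact leading term, together with objectives that attain it; we know of no earlier lower bound that grows with $d$. The recent proofs of the Kannan--Lov\'asz--Simonovits conjecture~\cite{BKL,BK} determine a log-concave spectral gap from the covariance matrix, again up to a universal factor. We do not use them.

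Our arguments adapt several established techniques. The upper bound uses displacement convexity~\cite{McC} in its entropy-power form~\cite{EKS}, and Klartag's needle decomposition~\cite{Kla}, which descends from Payne and Weinberger~\cite{PW}. The Riccati approach to one-dimensional Hardy inequalities is classical; see~\cite{BG}. Our examples use entropic barriers in thin channels~\cite{Zwa} and the slowing of a diffusion by a rapidly oscillating potential~\cite{LJ}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and lists the published results that we use. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:why} explains informally the mechanism behind them. The convex case is proved in Section~\ref{sec:convex} and the nonconvex case in Section~\ref{sec:nonconvex}. Section~\ref{sec:disc} lists open questions, and the appendices contain the auxiliary proofs.

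\section{Preliminaries}\label{sec:prelim}

As in~\cite{SSJ}, an \emph{objective} is a function $f\in C^\infty(\R^d)$ that satisfies two conditions for every $s>0$. The \emph{confining condition} requires that $f\to+\infty$ at infinity and that $\e^{-2f/s}$ be integrable. The \emph{Villani condition} requires that $\|\nabla f\|^2/s-\Delta f\to+\infty$ at infinity. The Witten-Laplacian then has discrete spectrum. We write $\cC_d$ for the class of smooth, strongly convex functions on $\R^d$ with Lipschitz gradient; all of them are objectives. The letter $C$ denotes a universal constant that may change from line to line.

For a probability measure $\nu$, the spectral gap $\gamma(\nu)$ is the largest $\gamma$ such that
\[
\gamma\Var_\nu(g)\le\int\|\nabla g\|^2\,\dd\nu
\]
for all bounded smooth $g$ with bounded gradient. For the measures considered here, the inequality extends to locally Lipschitz $g\in L^2(\nu)$. We write $\gamma(V)$ when $\nu\propto\e^{-V}$. Then $\lambda_s=\frac s2\gamma(2f/s)$, and
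\begin{equation}\label{eq:ratio}
\frac{\lambda_s}{\lambda_{s'}}=\frac{\theta\,\gamma(V)}{\gamma(\theta V)},\qquad\text{where } V=\frac{2f}{s},\quad \theta=\frac{s}{s'} .
\end{equation}
Replacing $f(x)$ by $f(Kx)$ multiplies every $\lambda_s$ by $K^2$ and leaves this ratio unchanged. We often use the relations
\begin{equation}\label{eq:theta}
(\theta^{-1/2}-1)^2=\theta^{-1/2}\kappa,\qquad \theta^{1/2}+\theta^{-1/2}=2+\kappa .
\end{equation}

\begin{defn}[Sensitivity]
For $s,s'>0$, let $\cR_d(s,s')=\sup_{f\in\cC_d}\lambda_s/\lambda_{s'}$.
\end{defn}

The following facts are in~\cite{BGL}. The gap of a product is the smallest gap of its factors. Multiplying a density by a function with values in $[a,b]$ changes its gap by a factor in $[a/b,b/a]$ (Holley--Stroock). If $\nabla^2V\succeq\alpha I$, then $\gamma(V)\ge\alpha$ (Bakry--\'Emery). On the line, $\gamma(|x|)=1/4$. We also use the bound $1/\gamma(\nu)\le C\int\|x\|^2\dd\nu$ for log-concave $\nu$~\cite{Bob99}, and the next four results.

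\begin{lem}[Proposition 4.1 in~\cite{BL}]\label{lem:BL}
If $F$ is $1$-Lipschitz, $\int F\dd\nu=0$ and $0\le z<2\sqrt{\gamma(\nu)}$, then
$\int\e^{zF}\dd\nu\le\bigl(2\sqrt{\gamma(\nu)}+z\bigr)/\bigl(2\sqrt{\gamma(\nu)}-z\bigr)$.
\end{lem}

\begin{lem}[Theorems 6.2.4 and 6.2.7 and the proof of Proposition 9.3.9 in~\cite{AGS}]\label{lem:AGS}
Let $\rho_0,\rho_1$ be probability densities with finite second moments, and let $1<p\le2$. There is an optimal map $T$ from $\rho_0$ to $\rho_1$ for the cost $\|x-y\|^p$. Its approximate differential $DT$ exists $\rho_0$-a.e.\ and is diagonalizable with nonnegative eigenvalues. For $t\in[0,1]$, the image of $\rho_0$ under $T_t=(1-t)\,\mathrm{id}+tT$ has a density $\rho_t$, and $\rho_0=(\rho_t\circ T_t)\det DT_t$ holds $\rho_0$-a.e.
\end{lem}

\begin{lem}[Theorems 1.2 and 1.5 in~\cite{Kla}]\label{lem:needle}
Let $\nu$ be a probability measure with a smooth positive log-concave density on $\R^d$, and let $\phi$ be bounded and measurable with $\int\phi\,\dd\nu=0$. There are a $1$-Lipschitz function $F$ and a representation $\nu=\int m\,\Pi(\dd m)$ as a mixture of probability measures, called \emph{needles}, with the following properties. Almost every needle satisfies $\int\phi\,\dd m=0$. It is either a point mass, or it has a smooth positive log-concave density on an open interval of a line along which $F$ is an arclength parameter.
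\end{lem}

For $d=1$ one can take $m=\nu$ and $F(x)=x$. We identify each needle with its image on $\R$ under $F$. Below, $\nu^+(A)$ is the outer Minkowski boundary measure of $A$.

\begin{lem}[\cite{Bob96}]\label{lem:iso}
Let $m$ be a log-concave density on $\R$, and let $J(p)$ be its value at its quantile of order $p$. Then $J$ is concave on $(0,1)$, and $m^+(A)\ge\min\{J(p),J(1-p)\}$ whenever $m(A)=p$.
\end{lem}

To analyze our examples, we reduce thin channels to their marginals by a version of the two-scale criterion (compare~\cite{GOVW}). A proof is given in Appendix~\ref{app:twoscale}.

\begin{lem}\label{lem:twoscale}
Let $\nu\propto\e^{-V(x,y)}$ on $\R\times\R^n$, where $V$ is locally Lipschitz and $(1+|\partial_xV|)\e^{-V}$ is bounded, locally uniformly in $x$, by an integrable function of $y$. Let $\bar\nu$ be the law of $x$ and $\nu_x$ the conditional law of $y$. If $\gamma(\nu_x)\ge1/P$ and $\Var_{\nu_x}(\partial_xV)\le Q$ for a.e.\ $x$, then
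\[
\frac1{\gamma(\bar\nu)}\le\frac1{\gamma(\nu)}\le P+\frac{1+PQ}{\gamma(\bar\nu)} .
\]
\end{lem}

\section{Main Results}\label{sec:main}

We first treat convex objectives in the time scale of~\eqref{eq:sde}. We then pass to the scale of iterations, and finally we drop convexity.

\subsection{The sharp law for convex objectives}

Our error terms are governed by the \emph{effective dimension}
\[
N:=\frac{1+d\kappa}{1+\kappa}\in[1,d].
\]

\begin{mainthm}\label{thm:convex}
For all $d\ge1$ and all $s,s'>0$,
\[
\e^{-CN^{-1/3}}\,\frac{(1+d\kappa)^2}{\pi^2}\;\le\;\cR_d(s,s')\;\le\;\e^{CN^{-1/3}}\,\frac{(1+d\kappa)^2}{\pi^2}.
\]
\end{mainthm}

Since $N\ge1$, the theorem determines $\cR_d$ up to universal factors in all regimes. Since $N\ge\min\{d,d\kappa\}/2$, it gives $\cR_d=(1+o(1))(d\kappa/\pi)^2$ whenever $d\to\infty$ and $d\kappa\to\infty$. The theorem combines two propositions, which are proved in Section~\ref{sec:convex}.

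\begin{prop}\label{prop:upper}
Every smooth convex confining function on $\R^d$ satisfies
\[
\sqrt{\lambda_s/\lambda_{s'}}\le(1+CN^{-1/3})\,\frac{1+d\kappa}{\pi}.
\]
\end{prop}

\begin{prop}\label{prop:lower}
We have $\cR_d(s,s')\ge\max\{s/s',s'/s\}$ and
\[
\sqrt{\cR_d(s,s')}\ge(1-6N^{-1/3})\,\frac{1+d\kappa}{\pi}.
\]
\end{prop}

The upper bound in Theorem~\ref{thm:convex} is immediate. For $N\ge12^3$, the lower bound follows from the second inequality of Proposition~\ref{prop:lower}. For $N<12^3$ it follows from the first, because~\eqref{eq:theta} gives $\sqrt{\cR_d}\ge(1+\kappa)/2=(1+d\kappa)/(2N)$.

For very close learning rates we have a complementary bound, proved in Appendix~\ref{app:lip}.

\begin{prop}\label{prop:lip}
Every $f\in\cC_d$ satisfies $|\log(\lambda_s/\lambda_{s'})|\le\sqrt d\,|\log(s/s')|$. In particular, $\cR_1(s,s')=\max\{s/s',s'/s\}$.
\end{prop}

Together these results identify the range in which $\lambda_s$ is nearly constant for all strongly convex objectives. If $|\log(s/s')|\ll d^{-1/2}$, then $\cR_d\to1$. If $|\log(s/s')|\gg d^{-1/2}$, then $\cR_d\to\infty$, because $\kappa\ge\frac14\log^2(s/s')$.

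\subsection{The rate per iteration}

On the line, a larger learning rate is always faster per iteration. No convexity, symmetry or Morse condition is needed, and $s$ need not be small.

\begin{mainthm}\label{thm:line}
Let $f$ be any objective on $\R$. For every $\ell\ge1$, the eigenvalue $\delta_{s,\ell}$ is a strictly increasing function of $s\in(0,\infty)$. In particular, $s\lambda_s$ is strictly increasing.
\end{mainthm}

By Proposition~\ref{prop:lower}, the factor $s$ in $s\lambda_s$ cannot be replaced by any smaller power of $s$. To describe higher dimensions, define the worst slowdown caused by raising the learning rate,
\[
\cS_d:=\sup_{f\in\cC_d}\ \sup_{s<s'}\ \frac{s\lambda_s}{s'\lambda_{s'}} .
\]

\begin{coro}\label{coro:slow}
We have $\cS_1=1$, while $\cS_d\ge\frac3{80}(d+3)(d+4)\ge\frac98$ for every $d\ge2$. Moreover,
\[
\cS_d=\frac{d^2}{\pi^2}+O(d^{5/3}).
\]
\end{coro}

The proof is in Appendix~\ref{app:slow}. The slowdown has nothing to do with the instability of long steps. The ratio is invariant under dilation, so the examples can be scaled to satisfy $s,s'\le1/L$, where $L$ is the Lipschitz constant of $\nabla f$.

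\subsection{Nonconvex objectives in higher dimensions}

Without convexity, no comparison between $\lambda_s$ and $\lambda_{s'}$ survives beyond the line.

\begin{mainthm}\label{thm:universal}
Let $d\ge2$, $0<s_0<s_1$ and $\varepsilon>0$, and let $\Lambda:[s_0,s_1]\to(0,\infty)$ be continuous. There is an objective $f$ on $\R^d$ such that
\[
|\lambda_s-\Lambda(s)|<\varepsilon\qquad\text{for all } s\in[s_0,s_1].
\]
Its only critical point is a nondegenerate global minimum, and it satisfies the Polyak--\L ojasiewicz inequality $\|\nabla f\|^2\ge2\alpha(f-\min f)$ for some $\alpha>0$.
\end{mainthm}

In particular, the rate per iteration can rise and fall any finite number of times, by arbitrarily large factors, on a landscape with no saddle point.

\section{Why Can a Larger Learning Rate Be Slower?}\label{sec:why}

This section is informal, and the proofs do not rely on it.

Consider an objective with one slow coordinate $x$ and $d-1$ stiff coordinates $y$. The vector $y$ equilibrates almost at once, on a thin shell whose radius is set by the learning rate. The coordinate $x$ feels only the slope of $f$ on that shell, so two learning rates see two different one-dimensional landscapes. A convex function can be shaped like $|x|$ on one shell and have a long flat bottom on another. The noise is then confined by a drift at the first learning rate, but must cross the flat region unaided at the second.

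Convexity limits the length of the flat region. Run~\eqref{eq:sde} at both learning rates with the same Brownian motion. By It\^o's formula and the monotonicity of $\nabla f$,
\[
\frac{\dd}{\dd t}\,\E\|X_s-X_{s'}\|^2\le d\,(\sqrt s-\sqrt{s'})^2=d\kappa\sqrt{ss'} .
\]
The function $v|x|$ has decay constant $v^2/(2s)$, so a decay constant $\lambda_s$ suggests a restoring speed of at least $v=\sqrt{2s\lambda_s}$. Suppose that $X_{s'}$ sees a flat region of length $D$, and start both processes at one end of it. Then $X_{s'}$ lingers while $X_s$ travels a distance $D/2$ to the center. By the time it arrives, the squared distance between them is growing at rate $vD$. Hence $D\le d\kappa\sqrt{ss'}/v$, and free diffusion on an interval of this length has decay constant
\[
\frac{s'}2\cdot\frac{\pi^2}{D^2}\ge\frac{\pi^2}{(d\kappa)^2}\,\lambda_s .
\]
This is the leading term of Theorem~\ref{thm:convex}. The rigorous proof has the same two parts: a bound on $D$, and a sharp passage from $D$ to the spectral gap.

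\section{Proof of the Sharp Law}\label{sec:convex}

We use the notation of~\eqref{eq:ratio}. We write $W_p$ for the Wasserstein distance, $H(\cdot|\cdot)$ for relative entropy, and $h(\rho)=-\int\rho\log\rho$.

\subsection{A transport inequality between two learning rates}

\begin{lem}\label{lem:transport}
Let $V$ be smooth, convex and confining, and let $\nu\propto\e^{-V}$ and $\nu'\propto\e^{-\theta V}$. Let $B$ be compact with $\nu'(B)>0$, and let $\rho$ be $\nu'$ conditioned on $B$. For $0<t<1/2$,
\begin{equation}\label{eq:transport}
2(1-t)\sqrt{\theta\gamma(V)}\;W_1(\nu,\rho)\le\frac{d\kappa}{1-2t}+\frac{2+\kappa}{t}\,\log\frac{2}{t\,\nu'(B)} .
\end{equation}
\end{lem}

\begin{proof}
Fix $p\in(1,2]$, and let $\rho_u$, $0\le u\le1$, be the interpolation of Lemma~\ref{lem:AGS} from $\rho_0=\nu$ to $\rho_1=\rho$. Set
\[
\Delta=\int V\dd\rho-\int V\dd\nu,\qquad r=\e^{(h(\rho)-h(\nu))/d}.
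\]
The function $j=\frac1d\log\det DT=\frac1d(\log\rho_0-\log\rho_1\circ T)$ is $\nu$-integrable, with mean $\log r$. The geometric mean is concave, so $(\det DT_u)^{1/d}\ge1-u+u\e^{j}$. The function $j\mapsto\log(1-u+u\e^j)$ is convex. Jensen's inequality and the convexity of $V$ therefore give
\begin{equation}\label{eq:displ}
h(\rho_u)\ge h(\nu)+d\log(1-u+ur),\qquad \int V\dd\rho_u\le\int V\dd\nu+u\Delta .
\end{equation}

We apply~\eqref{eq:displ} near both ends of the interpolation. Put $a=1-t+tr$ and $b=t+(1-t)r$. Taking $u=t$ and using $\log z\le z-1$, we get
\[
H(\rho_t|\nu)\le t\Delta+d\log\frac1a\le t\Delta-td\,\frac{r-1}{a}.
\]
Taking $u=1-t$ and using $h(\nu)=h(\rho)-d\log r$, we get
\[
0\le H(\rho_{1-t}|\nu')\le H(\rho|\nu')-t\theta\Delta+d\log\frac rb\le H(\rho|\nu')-t\theta\Delta+td\,\frac{r-1}{b}.
\]
Dividing the second inequality by $\theta$ and adding it to the first eliminates $\Delta$. Moreover, $b-a=(1-2t)(r-1)$, so
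\[
(r-1)\Bigl(\frac1{\theta b}-\frac1a\Bigr)=\frac1{1-2t}\Bigl(\frac1\theta+1-\frac{a}{\theta b}-\frac ba\Bigr)\le\frac{(\theta^{-1/2}-1)^2}{1-2t}
\]
by the arithmetic--geometric mean inequality. Since $H(\rho|\nu')=\log(1/\nu'(B))$, we conclude that
\begin{equation}\label{eq:entropy}
H(\rho_t|\nu)\le\frac{t\,d\kappa\,\theta^{-1/2}}{1-2t}+\frac1\theta\log\frac1{\nu'(B)} .
\end{equation}

Next, apply Lemma~\ref{lem:BL} with $z=2(1-t)\sqrt{\gamma(V)}$. The entropy inequality $\int zF\dd\rho_t\le H(\rho_t|\nu)+\log\int\e^{zF}\dd\nu$ and Kantorovich duality yield
\begin{equation}\label{eq:W1}
2(1-t)\sqrt{\gamma(V)}\;W_1(\nu,\rho_t)\le H(\rho_t|\nu)+\log(2/t).
\end{equation}
By the triangle inequality, $W_1(\nu,\rho_t)\ge W_1(\nu,\rho)-(1-t)W_p(\nu,\rho)$. This lower bound tends to $tW_1(\nu,\rho)$ as $p\downarrow1$, while the right-hand side of~\eqref{eq:entropy} does not depend on $p$. To obtain~\eqref{eq:transport}, combine \eqref{eq:entropy} with \eqref{eq:W1}, let $p\downarrow1$, multiply by $\sqrt\theta/t$, and use $\theta^{\pm1/2}\le2+\kappa$.
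\end{proof}

\subsection{A Payne--Weinberger inequality without a diameter}

A log-concave measure whose support has diameter $D$ has gap at least $\pi^2/D^2$. We need the same constant when only the ranges of Lipschitz functions are controlled, and only up to exponential tails.

\begin{prop}\label{prop:PW}
Let $\nu$ be a probability measure with a smooth positive log-concave density on $\R^d$, and let $D,\eta>0$. Suppose that for every $1$-Lipschitz $F$ and every $u\ge0$ there is a closed interval $I$ of length $D+\eta u$ with $\nu(F\notin I)\le\e^{-u}$. Then
\[
\gamma(\nu)^{-1/2}\le\frac D\pi+C\bigl(\sqrt{D\eta}+\eta\bigr).
\]
\end{prop}

The one-dimensional input is the following lemma, proved in Appendix~\ref{app:well}.

\begin{lem}\label{lem:well}
Let $m=\e^{-\Psi}$ be a probability density on an open interval, with $\Psi$ smooth and convex.
\begin{enumerate}
\item[(a)] If $|\Psi'|\ge K>0$ outside an interval of length $L$, then $\gamma(m)^{-1/2}\le L/\pi+2/K$.
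\item[(b)] If $k\ge1$ and $m(\R\setminus I)\le\e^{-3k}$ for an interval $I$ of length $L$, then $\gamma(m)^{-1/2}\le L(1/\pi+3/k)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:PW}]
We write $\|\cdot\|_2$ for the norm of $L^2(\nu)$.

\emph{Step 1: small sets.} This step is a case of Milman's theorem~\cite{Mil10}, which we derive by the needle method of~\cite{Kla}. Let $\nu(A)=p\in(0,1/2]$, and apply Lemma~\ref{lem:needle} to $\phi=\mathbf 1_A-p$. Almost every needle has $m(A)=p$, so it is not a point mass. Choose $I$ of length $L=D+3\eta\log(1/p)$ with $\nu(F\notin I)\le p^3$. By Markov's inequality, the needles with $m(\R\setminus I)\le p^2$ have $\Pi$-measure at least $1/2$.

For such a needle, the quantile function has derivative $1/J$, and $J(q)/q$ is nonincreasing by concavity. Since $1-p^2\ge\sqrt p$,
\[
L\ge\int_p^{1-p^2}\frac{\dd q}{J(q)}\ge\frac{p}{J(p)}\log\frac{1-p^2}{p}\ge\frac{p\log(1/p)}{2J(p)} .
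\]
By reflection, the same bound holds with $J(1-p)$ in place of $J(p)$. Lemma~\ref{lem:iso} and Fatou's lemma give
\[
\nu^+(A)\ge\frac{p\log(1/p)}{4L}=\frac{p}{4D/\log(1/p)+12\eta}.
\]
Now let $\varphi$ be bounded and Lipschitz with $\nu(\varphi\ne0)\le p\le1/2$. The coarea inequality for $\varphi^2$, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:small}
\|\varphi\|_2\le\Bigl(\frac{8D}{\log(1/p)}+24\eta\Bigr)\|\nabla\varphi\|_2 .
\end{equation}
Applying this with $p=1/2$ to the positive and negative parts of a function minus its median, we find $\gamma(\nu)^{-1/2}\le12D+24\eta$. This proves the proposition when $D\le\eta$.

\emph{Step 2: the sharp constant.} Suppose that $k:=\sqrt{D/\eta}\ge1$. Let $g$ be bounded and smooth with bounded gradient, $\int g\,\dd\nu=0$ and $\|g\|_2=1$. Apply Lemma~\ref{lem:needle} to $\phi=g$, and choose $I$ of length $L=D+6k\eta=D(1+6/k)$ with $\nu(F\notin I)\le\e^{-6k}$. Call a needle good if $m(\R\setminus I)\le\e^{-3k}$, and split $\nu=\nu_{\rm good}+\nu_{\rm bad}$ accordingly. By Markov's inequality, $\nu_{\rm bad}$ has mass at most $\e^{-3k}$.

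The function $g$ has mean zero on almost every needle. In particular it vanishes on the point masses. Lemma~\ref{lem:well}(b) therefore gives
\[
\|g\|_{L^2(\nu_{\rm good})}\le L\Bigl(\frac1\pi+\frac3k\Bigr)\|\nabla g\|_2 .
\]
For the bad needles, put $\varphi=(|g|-\e^k)_+$. Then $|g|\le\e^k+\varphi$ and $\nu(\varphi\ne0)\le\e^{-2k}$, so~\eqref{eq:small} gives
\[
\|g\|_{L^2(\nu_{\rm bad})}\le\e^{k}\e^{-3k/2}+\Bigl(\frac{4D}k+24\eta\Bigr)\|\nabla g\|_2 .
\]
Adding the two bounds, we obtain $1-\e^{-k/2}\le(D/\pi+CD/k)\|\nabla g\|_2$. The result follows because $(1-\e^{-k/2})^{-1}\le1+2/k$ and $D/k=\sqrt{D\eta}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

After a dilation we may assume $\theta\gamma(V)=1$. Then $\lambda_s/\lambda_{s'}=1/\gamma(\nu')$, with $\nu$ and $\nu'$ as in Lemma~\ref{lem:transport}. Set
\[
t=\frac{N^{-1/3}}4,\qquad \eta=\frac{2+\kappa}{t(1-t)},\qquad D=\frac{d\kappa}{(1-t)(1-2t)}+\eta\log\frac4t .
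\]
With this notation, \eqref{eq:transport} reads $2W_1(\nu,\rho)\le D+\eta\log\frac1{2\nu'(B)}$.

Let $F$ be $1$-Lipschitz with $\int F\dd\nu=0$, and let $u\ge0$. If $B$ is a compact subset of $\{F>(D+\eta u)/2\}$ of positive measure, then $2W_1(\nu,\rho)\ge2\int F\dd\rho\ge D+\eta u$. Hence $\nu'(B)\le\e^{-u}/2$. By inner regularity and the same argument for $-F$, the measure $\nu'$ satisfies the hypothesis of Proposition~\ref{prop:PW}.

It remains to estimate the parameters. Since $1+\kappa=(1+d\kappa)/N$, we have $\eta\le CN^{-2/3}(1+d\kappa)$. Since $t\le1/4$ and $\log(4/t)\le CN^{1/3}$, we have
\[
D\le(1+12t)\,d\kappa+\eta\log(4/t)\le(1+CN^{-1/3})(1+d\kappa).
\]
Thus $\sqrt{D\eta}+\eta\le CN^{-1/3}(1+d\kappa)$, and Proposition~\ref{prop:PW} gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:example}

The next lemma, proved in Appendix~\ref{app:approx}, allows us to use examples that are neither smooth nor strongly convex.

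\begin{lem}\label{lem:approx}
If $V$ is even, convex and Lipschitz on $\R^d$ and tends to $+\infty$ at infinity, then $\cR_d(s,s')\ge\theta\gamma(V)/\gamma(\theta V)$.
\end{lem}

\paragraph{The first inequality.} On the line, $V=|x|$ gives the ratio $1/\theta$. Next let $\Psi\ge0$ be smooth, even, convex and Lipschitz, and let it vanish exactly on $[-1,1]$. Lemma~\ref{lem:well}(a) and the test function $\sin(\pi x/2)$ show that $\gamma(A\Psi)\to\pi^2/4$ as $A\to\infty$. Thus $V=A\Psi$ gives a ratio that tends to $\theta$. For $d>1$, add $A'\sum_{i\ge2}|x_i|$ with $A'$ so large that neither gap changes.

\paragraph{The extremal family.} Let $n=d-1\ge1$, $\theta\ne1$ and $0<\tau<1$. Put $c=\theta^{-1/2}-1$ and $M=\tau nc^2$, and assume that $\varepsilon_0:=1/(\tau^2nc^2)<1$. For $(x,y)\in\R\times\R^n$, write $z=\|y\|-n$ and define
\begin{equation}\label{eq:example}
V(x,y)=\max\bigl\{\,|x|+z,\ \ \theta^{-1/2}z-M\,\bigr\}.
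\end{equation}
For each $A>0$, the function $V_A(x,y)=V(x,Ay)$ satisfies the hypotheses of Lemma~\ref{lem:approx}. The laws of $x$ under $\e^{-V_A}$ and $\e^{-\theta V_A}$ do not depend on $A$. We compute them from the identities
\[
V=|x|+z+(cz-M-|x|)_+,\qquad \theta V=\sqrt\theta\,z-\theta M+\theta\,(|x|-cz+M)_+ .
\]
Let $G$ be a Gamma variable with shape $n$ and rate one. This is the law of $\|y\|$ under the density proportional to $\e^{-\|y\|}$, and it has mean and variance $n$.

Under $\e^{-V}$, the law of $x$ has density proportional to $\e^{-|x|}\omega(x)$, where
\[
\omega(x)=\E\,\e^{-(c(G-n)-M-|x|)_+}.
\]
Chebyshev's inequality gives $1\ge\omega\ge1-nc^2/M^2=1-\varepsilon_0$. By Holley--Stroock, this law has gap at least $(1-\varepsilon_0)/4$. The conditional law of $y$ is log-concave, and its density is at most $(1-\varepsilon_0)^{-1}$ times the normalized density $\e^{-\|y\|}$. Its second moment, and hence its inverse gap, is therefore bounded uniformly in $x$. Lemma~\ref{lem:twoscale} applies to $V_A$ with $P=O(A^{-2})$ and $Q=1$, and gives
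\[
\liminf_{A\to\infty}\gamma(V_A)\ge\frac{1-\varepsilon_0}4 .
\]

Under $\e^{-\theta V}$, the law $\bar\nu'$ of $x$ has density proportional to
\[
q(x)=\E\,\e^{-\theta(|x|-Y)_+},\qquad Y=c\,(\theta^{-1/2}G-n)-M .
\]
Since $\gamma(\theta V_A)\le\gamma(\bar\nu')$, Lemma~\ref{lem:approx} yields
\begin{equation}\label{eq:reduce}
\cR_d(s,s')\ge\frac{\theta(1-\varepsilon_0)}{4\gamma(\bar\nu')} .
\end{equation}

\paragraph{The second inequality.} We may assume $N>216$, so that $d\ge2$ and $\theta\ne1$. Take $\tau=N^{-1/3}<1/6$. By~\eqref{eq:theta} and the identity $n\kappa=(N-1)(1+\kappa)$, both $nc^2=n\kappa\theta^{-1/2}$ and $n\theta c^2=n\kappa\theta^{1/2}$ are at least $N/4$. Hence $\varepsilon_0\le4\tau$. The variable $Y$ has mean $w=(1-\tau)nc^2$ and standard deviation $\sigma=|c|\sqrt{n/\theta}$, and
\[
\frac\sigma w=\frac1{(1-\tau)\sqrt{n\theta c^2}}\le4\tau .
\]

Let $g(x)=\sin(\pi x/(2w))$ for $|x|\le w$, and $g(x)=\sgn x$ otherwise. This function is odd, so it has mean zero under $\bar\nu'$. From $\PP(Y\ge|x|)\le q(x)\le1$ we get $\int g'^2q\le\pi^2/(4w)$ and
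\[
\int g^2q\ge w-2\int_0^w\PP(Y<x)\,\dd x\ge w-2\,\E(w-Y)_+=w-\E|Y-w|\ge(1-4\tau)w .
\]
Therefore $\gamma(\bar\nu')\le\pi^2/(4w^2(1-4\tau))$, and~\eqref{eq:reduce} gives $\sqrt{\cR_d}\ge(1-4\tau)\sqrt\theta\,w/\pi$. Finally,
\[
\sqrt\theta\,w=(1-\tau)\,n\kappa=(1-\tau)(1-1/N)(1+d\kappa),
\]
and $(1-4\tau)(1-\tau)(1-1/N)\ge1-6\tau$. \qed

\section{The Decay Constant Beyond Convexity}\label{sec:nonconvex}

\subsection{Proof of Theorem~\ref{thm:line}}

The idea is that a power of a solution of the Riccati equation at one learning rate satisfies the Riccati inequality at any larger one.

Let $s<s'$, so that $\theta<1$. Write $\gamma_\ell(V)$ for the $\ell$th positive eigenvalue of $u\mapsto-u''+V'u'$ in $L^2(\e^{-V})$. Then $\delta_{s,\ell}=s^2\gamma_\ell(V)$ and $\delta_{s',\ell}=s'^2\gamma_\ell(\theta V)$. We must show that
\begin{equation}\label{eq:goal}
\gamma_\ell(\theta V)>\theta^2k^2,\qquad\text{where } k=\sqrt{\gamma_\ell(V)} .
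\end{equation}

Let $u$ be an eigenfunction for $\gamma_\ell(V)$. By Sturm's oscillation theorem, its zero set $Z$ consists of $\ell$ simple zeros. On $\R\setminus Z$, the function $\omega=u'/u$ solves
\[
\omega'=V'\omega-\omega^2-k^2 .
\]
Define
\[
a=|\omega|/k,\qquad \tilde\omega=\theta k\,\sgn(\omega)\,a^\theta .
\]
The zeros of $\omega$ are simple, because $\omega'=-k^2$ at each of them. Hence $\tilde\omega$ is locally absolutely continuous on $\R\setminus Z$. Away from these zeros,
\[
\tilde\omega'=\theta\,\tilde\omega\,\frac{\omega'}{\omega}=\theta V'\tilde\omega-\theta^2k^2a^\theta(a+a^{-1}).
\]
Consequently,
\[
\tilde\omega'+\tilde\omega^2-\theta V'\tilde\omega=-\theta^2k^2(1+\xi),\qquad \xi:=a^\theta\bigl(a+a^{-1}-a^\theta-a^{-\theta}\bigr).
\]
Since $0<\theta<1$, we have $\xi\ge0$, with equality only where $a=1$.

For $g\in C_c^\infty(\R\setminus Z)$, expand $\int(g'-\tilde\omega g)^2\e^{-\theta V}\ge0$ and integrate the cross term by parts. This gives
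\begin{equation}\label{eq:hardy}
\int g'^2\e^{-\theta V}\ge\theta^2k^2\int(1+\xi)\,g^2\e^{-\theta V}.
\end{equation}
By density and Fatou's lemma, \eqref{eq:hardy} holds for every $g\in H^1(\e^{-\theta V})$ that vanishes on $Z$.

The constants and the first $\ell$ nonconstant eigenfunctions for $\theta V$ span a space of dimension $\ell+1$. This space contains some $g\ne0$ that vanishes on $Z$. The Rayleigh quotient of $g$ is at most $\gamma_\ell(\theta V)$, so $\gamma_\ell(\theta V)\ge\theta^2k^2$. If equality held, then $g$ would be an eigenfunction and $\xi g^2$ would vanish almost everywhere. But $a\to\infty$ at each point of $Z$, so $\xi>0$ on some interval, and an eigenfunction cannot vanish on an interval. This proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

We build a thin channel whose width does two things. Its slow growth moves the stationary distribution to a location that depends on $s$. Its fast oscillation slows the diffusion at that location by a prescribed factor.

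By dilation we may assume $\Lambda<1$. By uniform approximation we may then assume $\Lambda=\sqrt{1-b^2}$ on $[s_0,s_1]$, where $b\in C_c^\infty(\R)$ and $0\le b<1$. Fix $\chi\in C_c^\infty(\R)$ equal to one on $[-1,1]$. For integers $j\ge1$, let
\[
w_j(x)=\bigl(1+b(2x/j)\cos jx\bigr)\exp\Bigl(j\int_0^x\chi(r/j^2)\,\dd r\Bigr),\qquad \bar\nu_{j,s}\propto w_j(x)\,\e^{-x^2/s}.
\]
Each $w_j$ is smooth and positive, and $w_j'$ has compact support.

\begin{lem}\label{lem:homog}
As $j\to\infty$, $\frac s2\gamma(\bar\nu_{j,s})\to\Lambda(s)$ uniformly on $[s_0,s_1]$.
\end{lem}

\begin{proof}
It suffices to show that $\gamma_j:=\gamma(\bar\nu_{j,\sigma_j})\to2\Lambda(s)/s$ whenever $\sigma_j\to s$ in $[s_0,s_1]$. Move the origin to $x_j=j\sigma_j/2$. The density becomes proportional to $p_j\e^{-\Psi_j}$, where
\[
p_j(x)=1+b(\sigma_j+2x/j)\cos j(x+x_j).
\]
For large $j$ we have $\Psi_j(0)=\Psi_j'(0)=0$, and $\Psi_j''=2/\sigma_j+O(1/j)$ uniformly on $\R$. Thus $\e^{-\Psi_j}\to\e^{-x^2/s}$ locally uniformly, under a common Gaussian bound. The functions $p_j$ lie between two positive constants. Averaging over a period shows that, weakly-$*$ in $L^\infty(\R)$,
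\[
p_j\rightharpoonup1,\qquad \frac1{p_j}\rightharpoonup\frac1{\sqrt{1-b(s)^2}}=\frac1{\Lambda(s)} .
\]

For the upper bound, take $g_j(x)=\Lambda(s)\int_0^x1/p_j$. These functions are uniformly Lipschitz and converge pointwise to $x$. Under the normalized densities, their variances tend to $s/2$ and their energies tend to $\Lambda(s)$. Hence $\limsup\gamma_j\le2\Lambda(s)/s$.

For the lower bound, pass to a subsequence along which $\gamma_j$ tends to its lower limit. Choose bounded smooth $g_j$ with
\[
\int g_jp_j\e^{-\Psi_j}=0,\qquad \int g_j^2p_j\e^{-\Psi_j}=1,\qquad \int g_j'^2p_j\e^{-\Psi_j}\le\gamma_j+1/j .
\]
Along a further subsequence, $g_j\to g$ locally uniformly and weakly in $H^1_{\rm loc}$. Expanding $\int((g_j\e^{-\Psi_j/2})')^2\ge0$ gives
\[
\int\Bigl(\frac{\Psi_j'^2}4-\frac{\Psi_j''}2\Bigr)g_j^2\e^{-\Psi_j}\le\int g_j'^2\e^{-\Psi_j},
\]
so $\int x^2g_j^2\e^{-\Psi_j}$ is bounded. It follows that $\int g\,\e^{-x^2/s}=0$ and $\int g^2\e^{-x^2/s}=1$. For $\phi\in C_c^\infty(\R)$ we have $g_j'^2p_j\ge2g_j'\phi-\phi^2/p_j$. Therefore
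\[
\liminf\gamma_j\ge\sup_\phi\int\Bigl(2g'\phi-\frac{\phi^2}{\Lambda(s)}\Bigr)\e^{-x^2/s}=\Lambda(s)\int g'^2\e^{-x^2/s}\ge\frac{2\Lambda(s)}s,
\]
where the last step is the Gaussian Poincar\'e inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $j$ so that the error in Lemma~\ref{lem:homog} is less than $\varepsilon/2$, and write $w=w_j$. Let $\Phi(r)=r^2/2+r^4/4$. For $(x,y,z)\in\R\times\R\times\R^{d-2}$ and large $A$, define
\[
f(x,y,z)=\frac{x^2}2+\Phi(r)+\frac{\|z\|^2}2,\qquad r=\frac{Ay}{w(x)} .
\]
Put $v=-w'/w\in C_c^\infty(\R)$. Then $\partial_xf=x+v\,r\Phi'(r)$ and $\partial_yf=(A/w)\Phi'(r)$. Since $|r|\le|\Phi'(r)|$, for large $A$ we have
\[
\|\nabla f\|^2\ge x^2+\Bigl(\frac{A^2}{\max w^2}-2\max|xv|\Bigr)\Phi'(r)^2+\|z\|^2\ge x^2+(r+r^3)^2+\|z\|^2\ge2f .
\]
This is the Polyak--\L ojasiewicz inequality, and it shows that the origin is the only critical point. The Hessian there is diagonal with positive entries. The confining condition is clear. The Villani condition follows from the last display, because $|\Delta f|=O(1+r^4)$.

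Under $\mu_s$, the law of $x$ is $\bar\nu_{j,s}$. Given $x$, the variable $r$ has density proportional to $\e^{-2\Phi(r)/s}$, whatever the values of $x$ and $A$. Lemma~\ref{lem:twoscale} thus applies to the law of $(x,y)$ with $Q$ independent of $A$ and, by Bakry--\'Emery, with $P=s\max w^2/(2A^2)$. As $A\to\infty$, the decay constant of $(x,y)$ tends to $\frac s2\gamma(\bar\nu_{j,s})$ uniformly on $[s_0,s_1]$. The factor $z$ is independent and has decay constant $1>\Lambda(s)$. Hence $|\lambda_s-\Lambda(s)|<\varepsilon$ on $[s_0,s_1]$ for large $A$.
\end{proof}

\section{Discussion}\label{sec:disc}

The rule that a larger learning rate reaches stationarity in fewer iterations is a theorem for the lr-dependent SDE on the line. For convex objectives it holds up to a factor asymptotic to $d^2/\pi^2$. For nonconvex objectives in two or more dimensions it can fail by any factor. The failures that we construct come from the way the noise fills the stiff directions, and the Morse saddle barrier does not detect them.

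Several questions remain open. We have not found the exact value of $\cS_d$ for any $d\ge2$, nor the limit of $\cR_d$ in the window where $d\kappa$ stays fixed. The function $\cR_d(s,s')$ is symmetric for $d=1$, and to leading order for large $d$; we do not know whether it is always symmetric. Our examples are very ill-conditioned, and it would be useful to know the sharp sensitivity under a bound on the condition number. Finally, our results concern the diffusion~\eqref{eq:sde}. We have not extended them to the discrete iteration, or to noise whose covariance depends on the iterate.

\appendix

\section{Technical Details for Sections~\ref{sec:prelim} and~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:twoscale}}\label{app:twoscale}

Test functions that depend only on $x$ give the first inequality. For the second, let $\bar g(x)=\int g\,\dd\nu_x$. For a.e.\ $x$,
\[
\bar g'(x)=\int\partial_xg\,\dd\nu_x-\Cov_{\nu_x}(g,\partial_xV).
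\]
By the hypotheses and the Cauchy--Schwarz inequality,
\[
\bar g'(x)^2\le\Bigl(\|\partial_xg\|_{L^2(\nu_x)}+\sqrt{PQ}\,\|\nabla_yg\|_{L^2(\nu_x)}\Bigr)^2\le(1+PQ)\int\|\nabla g\|^2\dd\nu_x .
\]
Now use $\Var_\nu(g)=\int\Var_{\nu_x}(g)\,\dd\bar\nu+\Var_{\bar\nu}(\bar g)$, and apply the Poincar\'e inequalities of $\nu_x$ and $\bar\nu$ to the two terms. \qed

\subsection{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

Write $\beta=2/s$ and $\gamma_\beta=\gamma(\beta f)$, so that $\lambda_s=\gamma_\beta/\beta$. Under the substitution $\psi=u\sqrt{\mu_s}$, the form $\int\|\nabla u\|^2\dd\mu_s$ becomes
\[
\int\Bigl\|\nabla\psi+\frac\beta2\psi\nabla f\Bigr\|^2\dd x=\int\Bigl[\|\nabla\psi\|^2+\Bigl(\frac{\beta^2}4\|\nabla f\|^2-\frac\beta2\Delta f\Bigr)\psi^2\Bigr]\dd x .
\]
For $f\in\cC_d$, its domain is $\{\psi\in H^1:\|x\|\psi\in L^2\}$ for every $\beta>0$. These forms define a self-adjoint holomorphic family of type (B) with compact resolvent~\cite[Chapter VII]{Kato}. Hence $\gamma_\beta$ is continuous and piecewise analytic. On each piece, for a suitable normalized eigenfunction $u$,
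\[
\frac{\dd\gamma_\beta}{\dd\beta}=\int u\,\nabla f\cdot\nabla u\,\dd\mu_s .
\]
This is the derivative formula of~\cite{Sie}. The eigenvalue equation reads $\beta\nabla f\cdot\nabla u=\Delta u+\gamma_\beta u$, so
\[
\beta\frac{\dd\gamma_\beta}{\dd\beta}-\gamma_\beta=\int u\,\Delta u\,\dd\mu_s .
\]

Since $f$ is convex, the integrated Bochner formula gives
\[
\int\|\nabla^2g\|_{\rm HS}^2\,\dd\mu_s\le\int(\Delta g-\beta\nabla f\cdot\nabla g)^2\,\dd\mu_s
\]
for $g\in C_c^\infty(\R^d)$. This space is a core for the generator~\cite{BGL}, so the inequality also holds for $g=u$. Thus $\int(\Delta u)^2\dd\mu_s\le d\gamma_\beta^2$, and $|\dd\log\lambda_s/\dd\log s|\le\sqrt d$. Integration gives the first claim. The formula for $\cR_1$ then follows from Proposition~\ref{prop:lower}. \qed

\section{Technical Details for Section~\ref{sec:convex}}

\subsection{Proof of Lemma~\ref{lem:well}}\label{app:well}

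(a) By exhaustion, it suffices to treat the restriction of $m$ to a compact subinterval. Let $u$ be the first nonconstant Neumann eigenfunction there, with eigenvalue $\gamma$. The function $\psi=u'\e^{-\Psi/2}$ vanishes at the endpoints and solves
\[
-\psi''+\bigl(\Psi'^2/4+\Psi''/2\bigr)\psi=\gamma\psi .
\]
Extend $\psi$ by zero to $\R$. Since $\Psi''\ge0$, the number $\gamma$ is at least the ground state energy $\omega^2$ of the square well whose potential is $0$ on an interval of length $L$ and $K^2/4$ elsewhere. This energy is determined by $0<\omega L<\pi$ and $\omega\tan(\omega L/2)=\sqrt{K^2/4-\omega^2}$. Hence
\[
\frac{2\omega}K=\cos\frac{\omega L}2\ge1-\frac{\omega L}\pi,
\]
which gives $1/\omega\le L/\pi+2/K$.

(b) Let $I=[0,L]$, and suppose that the domain of $\Psi$ contains a point $x>L+L/k$. There are points $x_0\in I$ and $x_1\in[L,L+L/k]$ with $m(x_0)\ge1/(2L)$ and $m(x_1)\le k\e^{-3k}/L$. Then $x_0<x_1<x$, and convexity gives
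\[
\Psi'(x)\ge\frac{\Psi(x_1)-\Psi(x_0)}{x_1-x_0}\ge\frac{3k-\log(2k)}{2L}\ge\frac kL .
\]
In the same way, $\Psi'\le-k/L$ to the left of $-L/k$. Part (a) now gives
\[
\gamma(m)^{-1/2}\le\frac{(1+2/k)L}\pi+\frac{2L}k\le L\Bigl(\frac1\pi+\frac3k\Bigr). \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Convolution with an even mollifier changes $V$ by a uniformly small amount and preserves the hypotheses. By Holley--Stroock, we may therefore assume that $V$ is smooth with bounded Hessian. Then $V_\varepsilon=V+\varepsilon\|x\|^2$ belongs to $\cC_d$. Dominated convergence for fixed test functions gives $\limsup_{\varepsilon\to0}\gamma(\theta V_\varepsilon)\le\gamma(\theta V)$. It remains to show that $\gamma(V_\varepsilon)\ge\gamma(V)-\varepsilon d$.

For a test function $g$, let $\varphi=g\,\e^{-\varepsilon\|x\|^2/2}$. Integration by parts gives
\[
\int\|\nabla\varphi\|^2\e^{-V}=\int\Bigl[\|\nabla g\|^2+\varepsilon g^2\bigl(d-x\cdot\nabla V-\varepsilon\|x\|^2\bigr)\Bigr]\e^{-V_\varepsilon}\le\int\bigl[\|\nabla g\|^2+\varepsilon d\,g^2\bigr]\e^{-V_\varepsilon},
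\]
because $x\cdot\nabla V\ge0$ for even convex $V$. Add a constant to $g$ so that $\int\varphi\,\e^{-V}=0$. The left-hand side is then at least $\gamma(V)\int g^2\e^{-V_\varepsilon}$. Since the variance of $g$ is at most its second moment, the required inequality follows. \qed

\subsection{Proof of Corollary~\ref{coro:slow}}\label{app:slow}

By definition, $\cS_d=\sup_{\theta<1}\theta\,\cR_d$, so Proposition~\ref{prop:lip} gives $\cS_1=1$.

For $\theta<1$ we have $\sqrt\theta\,(1+\kappa)=\sqrt\theta+(1-\sqrt\theta)^2\le1$, and hence $\sqrt\theta\,(1+d\kappa)\le N\le d$. Proposition~\ref{prop:upper} then gives $\sqrt{\cS_d}\le d/\pi+Cd^{2/3}$. As $\theta\to0$, both $\sqrt\theta\,(1+d\kappa)$ and $N$ tend to $d$. Proposition~\ref{prop:lower} therefore gives $\sqrt{\cS_d}\ge(d-6d^{2/3})/\pi$. This proves the asymptotic formula.

Finally, fix $d\ge2$. Use the family~\eqref{eq:example} with $\tau=\theta^{1/4}$, and let $\theta\to0$. In the notation of Section~\ref{sec:example}, we have $\varepsilon_0\to0$, $\theta Y\le G$ and $\theta Y\to G$. Hence $q(x/\theta)$ converges to, and is dominated by,
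\[
q_0(x)=\E\,\e^{-(|x|-G)_+}=\PP(G'>|x|),
\]
where $G'$ is a Gamma variable with shape $d$ and rate one. The moments of $q_0$ are $\int_0^\infty x^iq_0=\E\,G'^{\,i+1}/(i+1)$. The odd test function $x|x|$ gives
\[
\liminf_{\theta\to0}\frac{\theta^2}{\gamma(\bar\nu')}\ge\frac{\int x^4q_0}{4\int x^2q_0}=\frac3{20}(d+3)(d+4).
\]
By~\eqref{eq:reduce}, $\cS_d\ge\frac3{80}(d+3)(d+4)$. \qed

\end{document}
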